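# A Short Analysis of the CLF-CBF Flow for Constrained Optimization, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayati, Tiwari and Salapaka solve nonlinear programs with a feedback law computed from a quadratic program (QP). Their main theorem asserts strict descent away from Karush-Kuhn-Tucker (KKT) points, local Lipschitz continuity of the feedback, and feasibility and convergence of trajectories. The theorem is not true exactly as printed: the feedback need not be locally Lipschitz, and a trajectory need not have a single limit. We give counterexamples to both claims and an elementary proof of the corrected theorem. Descent, feasibility and convergence to the KKT set hold under the original hypotheses, and need no Lipschitz estimate. We also recover the two false claims under additional conditions. The only results we quote are the multiplier rule and Peano's existence theorem.

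## I. Introduction

Capacity limits in facility location and other resource allocation tasks lead to nonconvex programs with many inequality constraints. Bayati, Tiwari and Salapaka [1] treat such a program as a control problem. The objective serves as a Control Lyapunov Function (CLF), the inequalities serve as Control Barrier Functions (CBFs), and a QP selects the velocity of the decision variable. Their Theorem 1 makes three claims:

1. The feedback is well defined, and it strictly decreases the objective exactly at the non-KKT points.
2. The feedback is locally Lipschitz on the feasible set.
3. The trajectory stays feasible and converges to a KKT point.

The proof in [1] is the only one we know. For the first claim, it builds a descent direction from a Farkas alternative and rescales it twice. For the second, it quotes a sensitivity theorem [2]. The third is deduced from the second, together with a barrier invariance theorem [3] and LaSalle's principle.

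**The second claim is false**, even for polynomial data and linear gains. **The third holds only as convergence to the set of KKT points**, which is also all that LaSalle's principle gives. The literal statement therefore has no proof, and the published argument for convergence rests on a false step.

This article works directly with the optimality conditions of the QP. Evaluating them at zero control proves the first claim in a few lines. Passing to the limit in them proves continuity, which is all that feasibility and convergence require. Subtracting them at two states gives the Lipschitz properties that survive. No descent direction is constructed, and the three quoted theorems are not used.

The ingredients have precedents. Allibhoy and Cortés [4, Prop. 5.1] identify the equilibria of the related safe gradient flow with KKT points. Robinson [5] showed that a strictly feasible QP can have a non-Lipschitz solution, and our first counterexample adapts his mechanism. The closest work on regularity is that of Mestres, Allibhoy and Cortés [6], who distinguish point-Lipschitz from locally Lipschitz feedback and establish the former for $C^2$ QP data. Lipschitz continuity under constant rank is also known [7], [8]. Our multiplier bound follows Gauvin [9], and the reduction to finitely many index sets is in the spirit of Hager [10]. Barrier invariance without Lipschitz continuity appears in [11], and our convergence step is the usual argument for Barbalat's lemma. Our spiral is a coercive variant of the "Mexican hat" of Absil, Mahony and Andrews [12]. Our contribution is the correction of the theorem of [1] and a short, self-contained proof.

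## II. Problem Formulation

The setting is that of [1]. The problem is

$$
\min_{z\in\mathbb R^b} f(z)\quad\text{s.t.}\quad g_i(z)=0\ \ (1\le i\le n),\qquad h_j(z)\ge0\ \ (1\le j\le k). \tag{1}
$$

**Definition 1.** Let $\mathcal C$ and $\mathcal S$ be the sets cut out by the equalities and the inequalities, and let $X=\mathcal C\cap\mathcal S$. The index $j$ is *active* at $z$ if $h_j(z)=0$. A point $z\in X$ is a *KKT point* if $\nabla f(z)$ lies in the cone

$$
N(z)=\Big\{\sum_i\lambda_i\nabla g_i(z)+\sum_{j\text{ active}}\mu_j\nabla h_j(z)\ :\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.
$$

As in [1], $X$ is nonempty and $f\ge0$ on $X$. Path-connectedness of $X$, also assumed there, is not needed.

**Assumption 1.** All of $f,g_i,h_j$ have locally Lipschitz gradients. At each $z\in X$, the vectors $\nabla g_i(z)$ together with the active $\nabla h_j(z)$ are linearly independent.

**Assumption 2.** $\mathcal S$ is bounded, or $f$ is coercive on $X$.

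The feedback $u^*(z)$ is the first component of the solution $(u^*,\delta^*)$ of

$$
\begin{aligned}
\min_{u,\delta}\quad&\|u\|^2+q\delta^2 &&&&\text{(2a)}\\
\text{s.t.}\quad&\langle\nabla f(z),u\rangle\le-\gamma(f(z))+\delta, &&&&\text{(2b)}\\
&\langle\nabla h_j(z),u\rangle\ge-\alpha_j(h_j(z)) &&\forall j, &&\text{(2c)}\\
&\langle\nabla g_i(z),u\rangle=0 &&\forall i. &&\text{(2d)}
\end{aligned}
$$

Here $q>0$, the gain $\gamma$ is of class $\mathcal K$, and the gains $\alpha_j$ are of extended class $\mathcal K_\infty$. In particular, the gains are continuous, strictly increasing and zero at zero. We set $\gamma(s)=0$ for $s<0$, so that (2) also makes sense outside $X$.

**Definition 2.** A constraint of (2) is *tight* at $z$ if it holds with equality at the solution. The *rank condition* holds at $\bar z$ if every subfamily of

$$\{\nabla g_i\}_i\cup\{\nabla h_j: \text{the $j$th constraint (2c) is tight at }\bar z\}$$

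has constant rank near $\bar z$.

**Definition 3.** A map $F$ is *point-Lipschitz* at $z$ if $\|F(z')-F(z)\|\le L\|z'-z\|$ for some $L$ and all $z'$ near $z$.

## III. An Elementary Viewpoint on the Closed Loop

### A. Our Approach

**Theorem 1.** *Let Assumptions 1 and 2 hold, and write $\dot f(z)=\langle\nabla f(z),u^*(z)\rangle$.*

1. *For every $z\in X$, the QP (2) has a unique solution. If $z$ is a KKT point, then $u^*(z)=0$ and $\dot f(z)=0$. Otherwise $\dot f(z)<0$.*
2. *The feedback $u^*$ is defined and continuous on an open set $\Omega\supset X$. If the gains are locally Lipschitz, then $u^*$ is point-Lipschitz at every point of $\Omega$, and Lipschitz near every point of $\Omega$ where the rank condition holds.*
3. *The system $\dot z=u^*(z)$ has a solution from every $z_0\in X$. Every maximal solution from $z_0$ exists for all $t\ge0$, stays in $X$, and converges to the set of KKT points. If that set is totally disconnected (for instance, finite), the solution converges to a single KKT point.*

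The idea is that (2) asks for the point of a polyhedron nearest to the origin. With $w=(u,\sqrt q\,\delta)$, it reads

$$\min\|w\|^2\quad\text{s.t.}\quad A(z)w\ge r(z),\ \text{ with equality in the rows (2d)}.$$

The rows of $A$ are $(-\nabla f,q^{-1/2})$, $(\nabla h_j,0)$ and $(\nabla g_i,0)$. The matching entries of $r$ are $\gamma(f)$, $-\alpha_j(h_j)$ and $0$. Whenever the polyhedron is nonempty, it has a unique nearest point $w^*(z)$. By the multiplier rule (Appendix, Lemma 1), a feasible $w$ equals $w^*(z)$ if and only if some vector $\eta$ satisfies

$$
w=A^\top\eta,\qquad \eta^\top(Aw-r)=0,\qquad \eta\ge0\ \text{ on the inequality rows}. \tag{3}
$$

Such an $\eta$ vanishes on the rows that are not tight.

*Proof of Theorem 1.*

***Part 1.*** Let $c=\gamma(f(z))\ge0$. The pair $(u,\delta)=(0,c)$ is feasible, so the solution exists, is unique, and costs at most $qc^2$. If $u^*\ne0$, this forces $\delta^*<c$, and (2b) gives $\dot f(z)\le\delta^*-c<0$.

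It remains to decide when $u^*=0$, that is, when $(0,c)$ is optimal. At this pair, (2b) is an equality, and (2c) is an equality exactly for the active $j$. Hence (3) reduces to

$$qc\,\nabla f(z)\in N(z).$$

For $c>0$, this is the KKT condition. For $c=0$, it holds trivially. In that case $f(z)=0$, so $z$ minimizes (1) and is a KKT point by Lemma 1. ∎

***Part 2.*** *Continuity.* Let $\Omega$ be the set of $z$ at which the $\nabla g_i$ are independent and some feasible $\hat w$ satisfies all inequality rows strictly. Then $X\subset\Omega$. Indeed, Assumption 1 gives a vector $d$ with $\langle\nabla g_i,d\rangle=0$ for all $i$ and $\langle\nabla h_j,d\rangle=1$ for active $j$. Take $u=\varepsilon d$ with $\varepsilon>0$ small, and $\delta$ large.

For $z'$ near $z\in\Omega$, project $\hat w$ orthogonally onto the null space of the equality rows at $z'$. These rows are independent, so the projection varies continuously and remains strictly feasible. Thus $\Omega$ is open and $w^*$ is locally bounded on it.

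Choose a multiplier $\eta(z)$ in (3) for each $z\in\Omega$. It too is locally bounded. Otherwise there are $z_m\to z\in\Omega$ such that $\|\eta(z_m)\|\to\infty$ and $\eta(z_m)/\|\eta(z_m)\|$ tends to a unit vector $e$. By (3), both $A^\top\eta=w^*$ and $r^\top\eta=\|w^*\|^2$ stay bounded along $z_m$. Therefore

$$A(z)^\top e=0,\qquad r(z)^\top e=0,\qquad\text{and so}\qquad e^\top\big(A(z)\hat w-r(z)\big)=0 .$$

Since $e\ge0$ on the inequality rows and $\hat w$ is strictly feasible, $e$ vanishes on those rows. Independence of the $\nabla g_i$ then gives $e=0$, a contradiction.

Now if $z_m\to z\in\Omega$, the sequence $(w^*(z_m),\eta(z_m))$ is bounded. Each of its cluster points satisfies the constraints and (3) at $z$. Hence $w^*(z_m)\to w^*(z)$.

*Lipschitz bounds (not used in Part 3).* Suppose the gains are locally Lipschitz, and let $B\subset\Omega$ be a closed ball centered at $\bar z$. On $B$, the maps $A,r$ are Lipschitz and $w^*,\eta$ are bounded. Let $I(z)$ be the set of rows tight at $z$.

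Fix $z\in B$, take $z'\in B$, and put $I=I(z')$. Write $M=A_I(z)$ and $w=w^*(z)$, and use primes for values at $z'$. Then $M'w'=r_I'$ and $w'=M'^\top\eta_I'$. There are finitely many index sets, so if $z'$ is close enough to $z$, then $I$ is the tight set along some sequence tending to $z$. Passing to the limit along a subsequence on which $\eta$ converges gives $Mw=r_I$ and $w\in\operatorname{range}M^\top$. In particular, $I\subset I(z)$.

Let $M^+$ be the pseudoinverse of $M$, and $\Pi=\mathrm{Id}-M^+M$ the orthogonal projector onto $\ker M$. Splitting $w'-w$ by $\mathrm{Id}=M^+M+\Pi$ and using $\Pi M^\top=0$ gives

$$
w'-w=M^+\big(r_I'-r_I-(M'-M)w'\big)+\Pi\,(M'-M)^\top\eta_I' .
$$

Thus, with $C$ independent of $z\in B$, all $z'\in B$ near $z$ satisfy

$$
\|w^*(z')-w^*(z)\|\le C\Big(1+\max_{I\subset I(z)}\|A_I(z)^+\|\Big)\|z'-z\|. \tag{4}
$$

Taking $z=\bar z$ proves the point-Lipschitz property.

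Under the rank condition, shrink $B$ so that $I(z)\subset I(\bar z)$ on $B$ and each $A_I$ with $I\subset I(\bar z)$ has constant rank on $B$. The row (2b) causes no difficulty: it alone involves $\delta$, so it always adds one to the rank. For a nonzero matrix, $\|A_I^+\|$ is the reciprocal of the least nonzero singular value, which is continuous when the rank is constant. So the factor in (4) is at most some $L$ throughout $B$.

On a segment $[z_1,z_2]\subset B$, take the last point $z$ with $\|w^*(z)-w^*(z_1)\|\le L\|z-z_1\|$. It exists by continuity, and by (4) it must be $z_2$. Hence $w^*$ is $L$-Lipschitz on $B$. ∎

***Part 3.*** Since $u^*$ is continuous on $\Omega$, maximal solutions from $z_0$ exist (Lemma 2). Let $z(t)$ be any of them. By (2d), each $g_i(z(t))$ stays zero. By (2c), $h_j(z(t))$ has positive derivative whenever it is negative. If it were negative at some time, it would therefore have been increasing since its last zero, which is impossible. So $z(t)\in X$.

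By Part 1, $f(z(t))$ is nonincreasing. Hence $z(t)$ stays in $X_0=X\cap\{f\le f(z_0)\}$, which is compact by Assumption 2. The solution thus exists for all $t\ge0$, its speed is at most some $V>0$, and $f(z(t))$ converges.

Suppose that a limit point $\bar z$ of $z(t)$ is not a KKT point. By Part 1 and continuity, $\dot f\le-\varepsilon<0$ on a ball of some radius $2\rho$ about $\bar z$. Whenever $z(t)$ is within $\rho$ of $\bar z$, it stays in that ball for a further time $\rho/V$, and $f$ drops by at least $\varepsilon\rho/V$. This happens at arbitrarily late times, contradicting the convergence of $f(z(t))$.

So every limit point is a KKT point. A bounded continuous curve approaches its set of limit points, and that set is connected. Both convergence statements follow. ∎

### B. Instantiating the Rank Condition

The Lipschitz claim of [1] is correct in the following cases.

**Corollary 1.** *Let the gains be locally Lipschitz. Then $u^*$ is Lipschitz near $\bar z\in X$ if*

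- *(a) $\bar z$ is a KKT point; or*
- *(b) all $g_i$ and $h_j$ are affine; or*
- *(c) $\bar z$ lies in a given compact set $Y\subset X$, and $q$ is below a positive threshold depending on $Y$.*

*Proof.* We check the rank condition. In (b) the gradients are constant. In the other cases we show that the family in Definition 2 is independent at $\bar z$, which suffices. In (a), $u^*(\bar z)=0$, so the tight indices $j$ are the active ones, and Assumption 1 applies.

For (c), suppose the family is dependent at points $z_m\in Y$ with weights $q_m\to0$. Along a subsequence, $z_m\to z\in Y$ and the tight set is fixed. The cost bound in Part 1 gives $\|u^*(z_m)\|\le\sqrt{q_m}\,\gamma(f(z_m))\to0$. So $\alpha_j(h_j(z))=0$ for each tight $j$, and these indices are active at $z$. Dependence persists in the limit, contradicting Assumption 1. ∎

**Remark 1.** If $\mathcal S$ is bounded, (c) with $Y=X$ gives the Lipschitz claim of [1] for all small $q$. In case (b), and in case (c) with $Y=X_0$, the solution from $z_0$ is unique.

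**Remark 2.** In the facility location QP of [1], all constraint functions are affine except the barriers $p(1-p)$ on the assignment probabilities. The gradient of such a barrier is $1-2p$ times a fixed vector, and its constraint is not tight at $p=1/2$. So the rank condition holds. The proof of Part 2 is local, and it gives a Lipschitz feedback near every feasible point with positive probabilities and independent active gradients.

## IV. Counterexamples

Each example satisfies all the hypotheses of [1, Theorem 1]. Throughout, $q=1$, $\gamma(s)=s$ for $s\ge0$, and there are no equality constraints.

### A. The feedback need not be locally Lipschitz

Let $z=(x,y)$, $\alpha_1(s)=\alpha_2(s)=s$, and

$$f=(x-3)^2+y^2,\qquad h_1=1-x,\qquad h_2=1-x+xy .$$

The objective is nonnegative and coercive. The set $X$ is path-connected, because it contains the line $x=0$ and its horizontal slices are intervals. The gradients $\nabla h_1=(-1,0)$ and $\nabla h_2=(y-1,x)$ are nonzero where active. Both are active only at $(1,0)$, where they are independent.

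For $\sigma\in\{0,1\}$ and small $x>0$, we claim that

$$u^*(x,-\sigma x^2)=(1-x,\ \sigma x).$$

This $u$, with $\delta=f+\langle\nabla f,u\rangle$, satisfies all three constraints with equality. Condition (3) requires $u+\delta\nabla f=\mu_1\nabla h_1+\mu_2\nabla h_2$ with $\delta,\mu_1,\mu_2\ge0$. The equation is solved by

$$\mu_2=\sigma(1-2\delta x),\qquad \mu_1=2\delta(3-x)-(1-x)-(1+\sigma x^2)\mu_2 .$$

As $x\to0$, we have $\delta\to3$, $1-2\delta x\to1$ and $\mu_1\to17-\sigma$. The signs are therefore correct for small $x$, which proves the claim.

The feasible states $(x,0)$ and $(x,-x^2)$ are at distance $x^2$, while their controls are at distance $x$. So $u^*$ is not Lipschitz on any neighborhood of the origin. At the origin, both barrier constraints are tight and have the same gradient. Neither is active, so Assumption 1 says nothing about them.

### B. The point-Lipschitz property needs a condition on the gains

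On $\mathbb R$, take $f=1+z$, $h=z$ and $\alpha(s)=s^{1/3}$. For $z\ge0$,

$$u^*(z)=\max\{-(1+z)/2,\ -z^{1/3}\}.$$

This equals $-z^{1/3}$ for small $z$, so it is not point-Lipschitz at $0$.

### C. A trajectory need not converge to a point

Take no constraints in $\mathbb R^2$, so that $u^*=-f\,\nabla f/(1+\|\nabla f\|^2)$. In polar coordinates $(\rho,\theta)$, let $f=1$ for $\rho\le1$. For $\rho>1$, let

$$
f=1+e^{-s}\big(1-a\sin(\theta-s)\big)+\max\{\rho-2,0\}^3,\qquad s=\frac1{\rho-1},\quad a=\frac{\rho^2s^4}{1+\rho^2s^4}.
$$

Then $f\ge1$ and $f$ is coercive. It is $C^2$, because $e^{-s}$ decays faster than every power of $1/s$. On the spiral $\theta=s$, $1<\rho<2$,

$$
\partial_\rho f=(1-a)s^2e^{-s}>0,\qquad \partial_\theta f=-ae^{-s},\qquad
\frac{\partial_\theta f}{\rho^2\,\partial_\rho f}=-s^2=\frac{ds}{d\rho}.
$$

So $u^*$ is tangent to the spiral, with $\dot\rho<0$ everywhere on it. The solution starting on the spiral follows it, with $\rho\to1$ and $\theta\to\infty$. Its limit set is the whole unit circle.

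## V. Conclusion and Future Work

The descent, feasibility and set-convergence guarantees of [1] hold under the original hypotheses. They follow from the optimality system (3) and continuity of the feedback. Local Lipschitz continuity and convergence to a single point both fail in general, and Theorem 1 gives sufficient conditions for each. Part 3 covers every solution of the closed loop. We have not determined whether solutions are always unique under Assumptions 1 and 2 alone.

## VI. Appendix: Supporting Lemmas

**Lemma 1 (multiplier rule [13, Ch. 3]).** *Consider a program with $C^1$ data. A local minimizer satisfies the KKT conditions if the gradients of the equality and active inequality constraints are independent there, or if all constraints are affine. For a convex objective and affine constraints, every KKT point is a global minimizer.*

The general affine case is a form of Farkas' lemma. Part 1 applies it to the QP only when the rows holding with equality are independent, and there it is linear algebra. The gradient of the objective annihilates the null space of those rows, so it is a combination of them. Testing against a dual basis gives the signs.

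**Lemma 2 (Peano [14, Ch. II]).** *Let $F$ be a continuous vector field on an open set $\Omega\subset\mathbb R^b$. From each point of $\Omega$, the equation $\dot z=F(z)$ has a maximal forward solution. A maximal solution that stays in a compact subset of $\Omega$ is defined for all $t\ge0$.*
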